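# The exact limit inclusion of projected stochastic recursive algorithms on tame constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected Robbins–Monro (RM) algorithm with a bounded, possibly discontinuous drift. The constraint set is any compact semialgebraic set or, more generally, any compact set definable in a polynomially bounded o-minimal structure. No convexity or constraint qualification is required. The noise may be much larger than the step size, but must satisfy a strengthened Kushner–Clark condition. This condition holds for square-summable martingale differences, and for independent symmetric noise it is equivalent to the usual one. We prove that every limit path solves a differential inclusion (DI) whose reflection cone is the polar of the Lipschitz inward vector fields. Conversely, every solution is tracked by the algorithm for some deterministic admissible noise. The Clarke normal cone cannot replace this cone, even for independent noise. We also show that the inclusion stated by Choo for convex sets needs correction.

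## 1 Introduction

Consider the recursion

$$\theta_{n+1}\in\pi_G\big(\theta_n+a_nh(\theta_n)+v_n\big),\qquad \theta_0\in G, \tag{1}$$

where $G\subset R^r$ is compact, $\pi_G(y)$ is the set of points of $G$ nearest to $y$, the $a_n$ are step sizes and $v_n$ is noise. Such recursions occur whenever a parameter is estimated or optimized under constraints.

Our subject is the limiting dynamics of (1). For continuous $h$, the ODE method [2], [3] describes them by a differential equation. For discontinuous $h$, the DI method [4], [5] works with the set-valued map

$$H(x)=\bigcap_{\varepsilon>0}\overline{\rm co}\;h\big(G\cap(x+\varepsilon B)\big), \tag{2}$$

where $B$ is the unit ball.

Choo [1, Theorem 2] considered convex sets given by smooth constraints with independent active gradients. Under the Kushner–Clark noise condition, that theorem asserts that the limit paths solve

$$\dot\theta\in H_{\hat\pi}(\theta)=\bigcap_{\varepsilon>0}\overline{\rm co}\;\hat\pi\big(h(\theta+\varepsilon B)\big), \tag{3}$$

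where $\hat\pi$ projects onto the tangent cone. Example 1 below shows that (3) can fail, even without noise.

Other work uses $H$ minus a normal cone. This is done for regular smooth constraints in [6], [7], for compact convex sets in [8], and for boxes with unbounded noise in [9]. The closest result for irregular sets is that of Davis, Drusvyatskiy, Kakade and Lee [10]. They treat the stochastic subgradient method on an arbitrary closed set, using the Clarke normal cone, when $v_n$ is of the order of $a_n$.

In that regime the projection terms are also of the order of $a_n$. In Kiefer–Wolfowitz and simultaneous perturbation schemes [11], however, $v_n$ is of the order of $a_n/c_n$ with $c_n\to0$. The total length of the projection terms per unit time may then be unbounded.

We determine the limit in this larger regime for every compact tame set. It is

$$\dot\theta(t)\in H(\theta(t))-N^L(\theta(t)), \tag{4}$$

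with the cone $N^L$ defined in (5) below. This cone agrees with the Clarke cone on convex sets, Lipschitz domains and smooth manifolds. At a cusp it can be larger, because the noise can create a barrier there.

Section 2 first repairs the convex case (Theorem 1). That proof is a discrete form of Tanaka's estimates [12], and no novelty is claimed for it. The main results are Theorem 2, which establishes (4) on compact tame sets under the noise condition (A4′), and Theorem 3, its converse.

## 2 A projected RM-type algorithm

### 2.1 Assumptions and the limit inclusion

Put $t_n=\sum_{i<n}a_i$ and $D(n,T)=\{i\ge n:t_i\le t_n+T\}$. Let $\theta^0(\cdot)$ and $\bar\theta^0(\cdot)$ be the piecewise linear and piecewise constant interpolations of the points $(t_n,\theta_n)$, both equal to $\theta_0$ for $t<0$. Their shifts are $\theta^n(t)=\theta^0(t+t_n)$ and $\bar\theta^n(t)=\bar\theta^0(t+t_n)$.

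We keep the labels of [1], whose boundedness assumption (A3) is automatic here.

**(A1)** $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

**(A2)** $h$ is Borel and $|h|\le M$ on $G$.

**(A4)** For each $T>0$, $\ \max_{k\in D(n,T)}\big|\sum_{i=n}^kv_i\big|\to0$ a.s.

For nonconvex sets (A4) is insufficient (Example 2), and we use the following condition.

**(A4′)** For each $T>0$ and each Lipschitz $g:G\to R^r$, a.s.,

$$\sum_{i\in D(n,T)}|v_i|^2\to0,\qquad \max_{k\in D(n,T)}\Big|\sum_{i=n}^k\langle g(\theta_i),v_i\rangle\Big|\to0 .$$

The null set may depend on $g$. Taking $g$ constant shows that (A4′) implies (A4). Proposition 1 gives sufficient conditions for (A4′).

We call $G$ *tame* if it is compact and definable in a polynomially bounded o-minimal structure on the real field. Compact semialgebraic and compact subanalytic sets are tame.

A vector $\nu$ is a *proximal normal* at $y\in G$, written $\nu\in N^P(y)$, if $y\in\pi_G(y+s\nu)$ for some $s>0$. In that case $y$ is the unique nearest point for all smaller $s$. A Lipschitz field $X:G\to R^r$ is *inward* if $\langle X(y),\nu\rangle\le0$ for all $y\in G$ and $\nu\in N^P(y)$. Define

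$$N^L(x)=\{p:\ \langle p,X(x)\rangle\le0\text{ for every inward field }X\}. \tag{5}$$

This map has closed graph, and its values are convex cones containing $N^P(x)$. Hence $N^L(x)$ contains the Clarke cone $N^C(x)$, the closed convex hull of the limits of proximal normals. Equality holds in the following cases.

- **$G$ is convex.** For each $z\in G$, the field $y\mapsto z-y$ is inward.
- **$N^C(x)$ contains no line**, as in a Lipschitz domain. A vector interior to its polar has nonpositive product with all proximal normals near $x$. Multiplying it by a cutoff function gives an inward field.
- **$G$ is a $C^2$ manifold near $x$.** Use tangent fields supported near $x$.

A *solution* of (4) is a locally absolutely continuous path $x(\cdot)$ in $G$ such that $\dot x=b-p$ a.e., with measurable $b(t)\in H(x(t))$ and $p(t)\in N^L(x(t))$.

Write (1) as

$$\theta_{n+1}=\theta_n+u_n-\nu_n,\qquad u_n=a_nh(\theta_n)+v_n. \tag{6}$$

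Then $\nu_n\in N^P(\theta_{n+1})$ and $|\nu_n|\le|u_n|$. So $\theta_{n+1}-\theta_n\to0$ under (A1), (A2) and (A4).

Suppose that a subsequence of $\{\theta^n\}$ converges locally uniformly to $\theta(\cdot)$. Then $\theta(\cdot)$ lies in $G$, and along a further subsequence $h(\bar\theta^n)$ converges weak\* in $L^\infty$ to some $b$. At each Lebesgue point of $b$,

$$b(t)\in H(\theta(t)). \tag{7}$$

Indeed, for each $\varepsilon$, the averages of $b$ over short intervals around $t$ lie in $\overline{\rm co}\,h(G\cap(\theta(t)+\varepsilon B))$. We call $b$ the *limit drift*.

### 2.2 Convex sets

**Theorem 1.** *Let $G$ be compact and convex, and assume (A1), (A2) and (A4). Then a.s. every subsequence of $\{\theta^n\}$ has a locally uniformly convergent subsequence, and every limit solves (4) on $(-\infty,\infty)$.*

**Proof.** Components of $u_n$ orthogonal to the affine hull of $G$ do not affect (1), and such vectors are normal at every point of $G$. We may therefore assume that $G$ contains a ball $c+\rho B$.

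Fix $T$, and put $V_k=\sum_{i=n}^{k-1}v_i$ and $w_k=\theta_k-V_k$. Over the window $D(n,T)$ these sums are bounded by some $\varepsilon_n\to0$. For $z\in G$,

$$|w_{k+1}-z|^2-|w_k-z|^2\le 2a_k\langle w_{k+1}-z,h(\theta_k)\rangle-2\langle\theta_{k+1}-z,\nu_k\rangle+2\varepsilon_n|\nu_k| .$$

The product $\langle\theta_{k+1}-z,\nu_k\rangle$ is nonnegative, and it is at least $\rho|\nu_k|$ when $z=c$. Summing with $z=c$ shows that $\sum_{D(n,T)}|\nu_k|$ is bounded for large $n$. Hence, for $k\le l$ in the window and every $z\in G$,

$$|w_l-z|^2-|w_k-z|^2\le2\sum_{i=k}^{l-1}a_i\langle w_{i+1}-z,h(\theta_i)\rangle+O(\varepsilon_n).$$

Taking $z=\theta_k$ gives equicontinuity. Every limit satisfies

$$|\theta(t)-z|^2-|\theta(s)-z|^2\le2\int_s^t\langle\theta-z,b\rangle,\qquad s<t,\ z\in G.$$

Taking $z=\theta(s)$ shows that $\theta$ is $2M$-Lipschitz. Differentiation then gives $\langle z-\theta,b-\dot\theta\rangle\le0$ for all $z\in G$, at almost every time. Together with (7), this is (4). Q.E.D.

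### 2.3 Tame sets

Let $C^{1,1}$ denote the functions on $R^r$ with globally Lipschitz gradient. We use three known results.

**(L) Lipschitz stratification** (Mostowski [16]; existence in [18, Theorem 2.6], extension property in [17, Proposition 1.5]). A tame $G$ has a filtration by closed definable sets

$$\emptyset=G^{-1}\subset G^0\subset\dots\subset G^r=G$$

in which each $S_j=G^j\setminus G^{j-1}$ is empty or an embedded $j$-dimensional $C^2$ manifold, and which has the following extension property. For $x\in S_j$, let $T_x$ be the tangent space of $S_j$. Call a field $Y$ *stratified* if $Y(x)\in T_x$ throughout its domain. There is a constant $C_0$ such that, whenever $G^{j-1}\subset W\subset G^j$, every $L$-Lipschitz stratified field on $W$ bounded by $K$ extends to a $C_0(L+K)$-Lipschitz stratified field on $G$.

**(Q) Quasi-convex decomposition** [19]. There is a constant $C_1$ such that each $S_j$ is a finite union of *pieces*, in each of which any two points $x,y$ are joined by an arc of length at most $C_1|x-y|$.

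**(W) Whitney extension** [20, Chapter VI]. Let $A\subset R^r$ be bounded. Suppose that $q:A\to R^r$ satisfies $|q(x)-q(y)|\le C|x-y|$ and $|\langle q(x),y-x\rangle|\le C|x-y|^2$ for $x,y\in A$. Then some $\phi\in C^{1,1}$ has $\phi=0$ and $\nabla\phi=q$ on $A$.

Let $P_x$ be the orthogonal projection onto $T_x$, and put $Q_x=I-P_x$. Proximal normals at $x$ are orthogonal to $T_x$, so $Y$ and $-Y$ are both inward when $Y$ is Lipschitz and stratified. By (L), every vector of $T_x$ is the value at $x$ of such a field. Thus $N^L(x)\perp T_x$.

An absolutely continuous path in $G$ has $\dot x(t)\in T_{x(t)}$ a.e., since each set $\{t:x(t)\in S_j\}$ has only countably many isolated points. Every solution of (4) therefore satisfies

$$\langle p,\dot x\rangle=0,\qquad|\dot x|\le M,\qquad|p|\le M\qquad\text{a.e.} \tag{8}$$

The same holds for convex $G$, because $s\mapsto\langle p(t),x(s)\rangle$ is maximal at $s=t$. In both cases $\dot x$ is the projection of $b$ onto the polar of $N^L(x)$. So (4) takes the convex hull before projecting, whereas (3) takes it afterwards.

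We identify limits by means of test functions that satisfy a boundary condition, an idea from the submartingale problem of Stroock and Varadhan [13]. Drusvyatskiy and Larsson [14] constructed $C^1$ functions with stratified gradient by induction over the strata. We need a Lipschitz gradient and inhomogeneous boundary data. Class $C^2$ is too much to ask in general; see [15, Example 3.6]. The Lipschitz estimate for $q$ in the next proof follows Mostowski's argument for projected fields.

**Lemma 1.** *Let $G$ be tame, $X:G\to R^r$ Lipschitz, $E\subset G$ finite and $c:E\to R$ arbitrary. There is $f\in C^{1,1}$ such that $\nabla f-X$ is stratified on $G$, and $f=c$, $\nabla f=X$ on $E$.*

**Proof.** Fix $j$. Let $\rho(x)=\min\{1,d(x,G^{j-1})\}$, with $\rho=1$ if $G^{j-1}$ is empty.

Take $x\in S_j$ and a unit vector $e\in T_x$. The field equal to $0$ on $G^{j-1}$ and to $\rho(x)e$ at $x$ has a $2C_0$-Lipschitz stratified extension $Y$. For $y\in S_j$,

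$$\rho(x)|Q_ye|=|Q_y(Y(x)-Y(y))|\le2C_0|x-y| .$$

Since $T_x$ and $T_y$ have equal dimension, $\|Q_x-Q_y\|=\|Q_yP_x\|$. Hence

$$\|Q_x-Q_y\|\le2C_0|x-y|/\rho(x),\qquad x,y\in S_j. \tag{9}$$

If $x$ and $y$ lie in one piece, join them by an arc $\gamma$ as in (Q), parametrized by length. Since $Q_\gamma\dot\gamma=0$ a.e., (9) gives

$$|Q_x(y-x)|=\Big|\int(Q_x-Q_{\gamma})\dot\gamma\Big|\le2C_0C_1^2|x-y|^2/\rho(x). \tag{10}$$

Now suppose that $f\in C^{1,1}$ and that $\nabla f-X$ is stratified on $W$, where $G^{j-1}\subset W\subset G^j$. Let $S$ be a piece of $S_j$. We correct $f$ on $S$ without changing $f$ or $\nabla f$ on $W$.

Extend $(\nabla f-X)|_W$ to a Lipschitz stratified field $Y$ on $G$, and put

$$Z=\nabla f-X-Y,\qquad q(x)=Q_xZ(x).$$

The field $Z$ is bounded, Lipschitz and zero on $W$, so $|Z|\le C\rho$. We check (W) on $W\cup S$.

We have $q=0$ on $W$, and $|q(x)|\le C|x-y|$ for $x\in S$, $y\in W$. This settles all pairs with a point in $W$. For $x,y\in S$, (9) and (10) give

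$$|q(x)-q(y)|\le\|Q_x-Q_y\|\,|Z(x)|+|Z(x)-Z(y)|\le C'|x-y|,$$

$$|\langle q(x),y-x\rangle|\le|Z(x)|\,|Q_x(y-x)|\le C'|x-y|^2 .$$

Let $\phi$ be given by (W). Then $f-\phi$ has the same values and gradient as $f$ on $W$. On $W\cup S$, the field $\nabla(f-\phi)-X$ equals $Y(x)+P_xZ(x)$, which is stratified.

To finish, start with $f=0$ and treat $j=0,\dots,r$ in turn. At level $j$, first add smooth bump functions supported away from $G^{j-1}$, so that $f=c$ and $\nabla f=X$ on $E\cap S_j$. Put $W=G^{j-1}\cup(E\cap S_j)$. Then adjoin the finitely many pieces of $S_j$ to $W$, one at a time, by the correction above. Q.E.D.

**Theorem 2.** *Let $G$ be tame, and assume (A1), (A2) and (A4′). Then a.s. every subsequence of $\{\theta^n\}$ has a locally uniformly convergent subsequence, and every limit is an $M$-Lipschitz solution of (4) on $(-\infty,\infty)$.*

**Proof.** *Step 1: a one-step inequality.* Let $\mathcal F$ consist of the $f\in C^{1,1}$ for which $-\nabla f$ is inward. Let $\mathcal F_0\subset\mathcal F$ be the linear space of those with stratified gradient.

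Take $f\in\mathcal F$ with $L$-Lipschitz gradient. Expand $f$ at the point $\theta_n+u_n=\theta_{n+1}+\nu_n$, once around $\theta_n$ and once around $\theta_{n+1}$. Since $\langle\nabla f(\theta_{n+1}),\nu_n\rangle\ge0$ and $|\nu_n|\le|u_n|$,

$$f(\theta_{n+1})\le f(\theta_n)+\langle\nabla f(\theta_n),u_n\rangle+L|u_n|^2. \tag{11}$$

Choose countable subsets of $\mathcal F$ and of $\mathcal F_0$ that are dense for the seminorm $\max_G(|f|+|\nabla f|)$. Discard the null sets of (A4′) for their gradients and for integer $T$. For each chosen $f$, summing (11) gives

$$f(\theta_l)-f(\theta_k)\le\sum_{i=k}^{l-1}a_i\langle\nabla f(\theta_i),h(\theta_i)\rangle+o(1) \tag{12}$$

as $k\to\infty$, uniformly over $l\in D(k,T)$. For a chosen $f\in\mathcal F_0$, the same holds for $-f$.

*Step 2: compactness.* By Lemma 1 with $X=0$, the space $\mathcal F_0$ separates the points of $G$, and so does its dense subset. Given $\varepsilon>0$, compactness yields chosen functions $f_1,\dots,f_m\in\mathcal F_0$ and $\delta>0$ such that

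$$\max_i|f_i(x)-f_i(y)|\ge\delta\qquad\text{whenever }x,y\in G,\ |x-y|\ge\varepsilon .$$

By (12), $|f_i(\theta_l)-f_i(\theta_k)|\le C(t_l-t_k)+o(1)$. Hence $|\theta_l-\theta_k|<\varepsilon$ when $k$ is large and $t_l-t_k$ is small. The Arzelà–Ascoli theorem gives the first assertion.

Let $\theta(\cdot)$ be a limit, with limit drift $b$. Passing to the limit in (12) and using density, we get

$$f(\theta(t))-f(\theta(s))\le\int_s^t\langle\nabla f(\theta),b\rangle\qquad(s<t,\ f\in\mathcal F). \tag{13}$$

*Step 3: Lipschitz continuity.* We show by downward induction on $j$ that $\theta$ is $M$-Lipschitz on every interval on which it avoids $G^{j-1}$. This is vacuous for $j=r+1$, and the case $j=0$ is the claim.

Assume the statement for $j+1$, and take an interval on which $\theta$ avoids $G^{j-1}$. Since $\theta$ is continuous, it suffices to prove at each interior time $s$ that

$$\limsup_{t\downarrow s}\frac{|\theta(t)-\theta(s)|}{t-s}\le M. \tag{14}$$

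If $x=\theta(s)\notin G^j$, this follows from the induction hypothesis. Otherwise $x\in S_j$. Let $t'$ be the last time in $[s,t]$ with $\theta(t')\in G^j$. Then $\theta(t')\in S_j$, and the induction hypothesis gives $|\theta(t)-\theta(t')|\le M(t-t')$.

Apply Lemma 1 to stratified fields whose values at $x$ form a basis of $T_x$. This gives a linear map $e\mapsto f_e$ from $T_x$ to $\mathcal F_0$ with $\nabla f_e(x)=e$. Put $\Delta=\theta(t')-x$. Inequality (13), applied to $f_e$ for all unit vectors $e$, yields

$$|P_x\Delta|\le(M+o(1))(t'-s)+O(|\Delta|^2)\qquad(t\downarrow s).$$

Since $S_j$ is an embedded manifold, $|Q_x\Delta|=o(|\Delta|)$. Thus $|\Delta|\le(M+o(1))(t'-s)$, and (14) follows.

*Step 4: the inclusion.* Let $t$ be a Lebesgue point of $b$ at which $\theta$ is differentiable, and put $x=\theta(t)$. By (13),

$$\langle\nabla f(x),\dot\theta(t)-b(t)\rangle\le0\qquad\text{for all }f\in\mathcal F.$$

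Let $X$ be inward. Lemma 1 gives $f$ with $\nabla f+X$ stratified and $\nabla f(x)=-X(x)$. For $\nu\in N^P(y)$ we have $\langle\nabla f(y),\nu\rangle=-\langle X(y),\nu\rangle\ge0$, so $f\in\mathcal F$. Therefore $\langle X(x),b(t)-\dot\theta(t)\rangle\le0$.

As $X$ was arbitrary, $b(t)-\dot\theta(t)\in N^L(x)$. With (7), this proves (4). Q.E.D.

We next verify (A4′) for two classes of noise.

**Proposition 1.** *Under (A1), condition (A4′) holds in each of the following cases.*

*(a) $v_n=m_n+a_n\beta_n$ with $\beta_n\to0$ a.s., where for some filtration $\mathcal G_n$ the variables $\theta_n$ and $m_{n-1}$ are $\mathcal G_n$-measurable, $E[m_n|\mathcal G_n]=0$, and $\sum E[|m_n|^2|\mathcal G_n]<\infty$ a.s.*

*(b) The $v_n$ are independent and symmetric, $\theta_n$ is a measurable function of $v_0,\dots,v_{n-1}$, and (A4) holds.*

**Proof.** (a) The series $\sum|m_n|^2$ and $\sum\langle g(\theta_n),m_n\rangle$ converge a.s. The terms $a_n\beta_n$ contribute $o(1)$ on each window.

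(b) The noise has the law of $(\epsilon_nc_n)$, where $(c_n)$ is a copy of $(v_n)$ and the $\epsilon_n$ are independent fair signs, independent of $(c_n)$. By Fubini's theorem we may take $(c_n)$ deterministic. Treating each coordinate separately, we may take it scalar.

We use Montgomery-Smith's theorem [21]. There is an absolute constant $\kappa$ such that, for every nonzero finite sequence $c$ and every $s>0$,

$$P\Big(\sum\epsilon_ic_i>\mathcal K(c,s)/\kappa\Big)\ge\kappa^{-1}e^{-\kappa s^2},\qquad \mathcal K(c,s)=\inf_{c=c'+c''}\big(\|c'\|_1+s\|c''\|_2\big).$$

Let $I_k=\{i:k\le t_i<k+1\}$ and fix $\delta>0$. By (A4) and the second Borel–Cantelli lemma, the numbers

$$p_k=P\Big(\sum_{I_k}\epsilon_ic_i>\delta\Big)+2^{-k}$$

are summable. For large $k$, define $s_k$ by $e^{-\kappa s_k^2}=2\kappa p_k$, so that $s_k\to\infty$. The quoted bound forces $\mathcal K(c|_{I_k},s_k)\le\kappa\delta$. Hence on $I_k$ we can write $c=c'+c''$ with $\|c'\|_1+s_k\|c''\|_2\le2\kappa\delta$. In particular, $\|c|_{I_k}\|_2\le2\kappa\delta$ for large $k$.

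Let $g_i$ be predictable with $|g_i|\le1$. By the maximal Azuma inequality, the probability that some partial sum of $\sum_{I_k}g_i\epsilon_ic_i''$ exceeds $\sqrt{2\kappa}\,s_k\|c''\|_2$ in modulus is at most $4\kappa p_k$. So a.s., for all large $k$, every partial sum of $\sum_{I_k}g_i\epsilon_ic_i$ has modulus at most $2\kappa(1+\sqrt{2\kappa})\delta$.

A window $D(n,T)$ meets at most $T+2$ of the sets $I_k$, and $\delta$ is arbitrary. This proves (A4′). Q.E.D.

Part (a) covers the usual Kiefer–Wolfowitz setting, with vanishing bias and $\sum(a_n/c_n)^2<\infty$. Part (b) shows that, for independent symmetric noise, Theorem 2 needs only the noise assumption of [1].

The inclusion is also narrow enough to give convergence for descent methods. The proof follows the Lyapunov argument of [5], [10].

**Corollary 1.** *In Theorem 2, suppose that $h(x)\in-\partial F(x)$, where $F:R^r\to R$ is locally Lipschitz and definable in the same structure as $G$, and $\partial F$ is the Clarke subdifferential. Then a.s. $F(\theta_n)$ converges, and every limit point $x$ of $\{\theta_n\}$ satisfies $0\in\partial F(x)+N^L(x)$.*

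**Proof.** By [22], $R^r$ has a finite partition into definable $C^1$ manifolds $\Sigma$ such that $F|_\Sigma$ is $C^1$ and each element of $\partial F(x)$ projects onto $T_x\Sigma$ as the gradient of $F|_\Sigma$. Refine this partition so that each $S_j$ is a union of its members.

Since $H\subset-\partial F$, (8) gives $\frac d{dt}F(x)=-\langle b,\dot x\rangle=-|\dot x|^2$ a.e. along solutions. Since $N^L(x)\perp T_x$, an equilibrium of (4) is a critical point of some $F|_\Sigma$. By the definable Sard theorem, $F$ takes finitely many values at equilibria.

Suppose that $\liminf F(\theta_n)<c<c'<\limsup F(\theta_n)$, with $c$ not one of these values. There are indices $n_k<m_k$, with $n_k\to\infty$, such that $F(\theta_{n_k})\to c$, $F(\theta_i)\ge c$ for $n_k\le i\le m_k$, and $F(\theta_{m_k})\ge c'$. Pass to a subsequence along which $\theta^{n_k}\to x(\cdot)$.

As $F(x(\cdot))$ is nonincreasing, $t_{m_k}-t_{n_k}\to\infty$. Then $F(x(t))=c$ for all $t\ge0$, so $x(0)$ is an equilibrium, a contradiction. Thus $F(\theta_n)$ converges. It follows that $F$ is constant along every limit path, so every limit path is an equilibrium. Q.E.D.

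### 2.4 The converse

In this subsection $G$ is tame, or compact and convex.

There is a function $\omega(\delta)\to0$ such that, for small $\delta$, any two points of $G$ at distance at most $\delta$ are joined in $G$ by an arc of length at most $\omega(\delta)$. This is clear for convex sets. For tame sets, the closures of the pieces in (Q) inherit the arc property by the Arzelà–Ascoli theorem. A point of $G$ sufficiently near $x$ lies only in closed pieces that contain $x$, and compactness gives the assertion.

Let $\mathcal B$ be the set of 1-Lipschitz fields $g:G\to R^r$ with $|g|\le1$. A *move* is a triple $(y,y',\nu)$ with $y,y'\in G$ and $\pi_G(y'+\nu)=\{y'\}$. Its *input* is $u=y'-y+\nu$, so that $\pi_G(y+u)=\{y'\}$. Its *work* against $g$ is $\langle g(y),u\rangle$, and its *energy* is $|u|^2$. A move with $\nu=0$ is a *jump*. Constants in $O(\cdot)$ below depend only on $M$ and $r$.

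**Lemma 2.** *For small $\tau>0$ there are an integer $J(\tau)$ and a number $\eta(\tau)$, with $\eta(\tau)\to0$ as $\tau\to0$, having the following property. Let $\dot x=b-p$ be a solution of (4) on an interval $I$ of length at most $2\tau$, starting at $z$. Then there is a chain of at most $J(\tau)$ moves from $z$ to $z$ such that, for all $g\in\mathcal B$:*

1. *its total work is $\langle g(z),\int_Ip\rangle+O(\tau^2)$, and its total energy is $O(\tau^2)$;*
2. *all partial sums of its work, and all distances from its points to $z$, are at most $\eta(\tau)$ in modulus.*

**Proof.** Let $U$ be the open ball about $z$ of radius $\varrho=(2M+1)\tau$. It contains $x(I)$ by (8). Put

$$\lambda(g)=\int_I\langle g(x(t)),p(t)\rangle\,dt=\Big\langle g(z),\int_Ip\Big\rangle+O(\tau^2).$$

Let $\mathcal C$ be the convex cone of finite sums $\mu(g)=\sum_k\langle g(y_k),\nu_k\rangle$ with $y_k\in G\cap U$ and $\nu_k\in N^P(y_k)$. The set $\mathcal B$ is convex and compact in the uniform norm, so the minimax theorem [23] gives

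$$\inf_{\mu\in\mathcal C}\max_{g\in\mathcal B}(\mu-\lambda)(g)=\max_{g\in\mathcal B}\inf_{\mu\in\mathcal C}(\mu-\lambda)(g).$$

The inner infimum on the right is $-\infty$ unless $\langle g(y),\nu\rangle\ge0$ for all proximal normals at points of $G\cap U$. In that case it equals $-\lambda(g)$. Moreover, $-\chi g$ is then inward, where $\chi\ge0$ is a Lipschitz cutoff supported in $U$ and equal to 1 on $x(I)$. By (5), $\lambda(g)\ge0$.

Both sides are therefore at most 0. Since $\mathcal B=-\mathcal B$, some $\mu\in\mathcal C$ has $|\mu-\lambda|\le\tau^2$ on $\mathcal B$.

For this $\mu$, choose an integer $K$ so large that each $(y_k,y_k,\nu_k/K)$ is a move, $\sum|\nu_k|\le K\tau$, and $\sum|\nu_k|^2\le K\tau^2$. A *round* does the following for each $k$ in turn. It jumps from $z$ to $y_k$ through successive points of an arc of length at most $\omega(\varrho)$, makes the move $(y_k,y_k,\nu_k/K)$, and returns through the same points.

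Perform $K$ rounds, with the arcs subdivided so finely that all the jumps together have energy at most $\tau^2$. A jump from $y$ to $y'$ and its reverse have combined work $\langle g(y)-g(y'),y'-y\rangle$, of modulus at most $|y-y'|^2$. The other moves have total work $\mu(g)$ and total energy at most $\tau^2$. This proves property 1.

In a partial sum of the work, the normal moves of completed rounds contribute a fraction of $\mu(g)=O(\tau)$. Those of the current round contribute at most $\tau$, and the jumps contribute at most $\tau^2+2\omega(\varrho)$. This proves property 2 with $\eta(\tau)=O(\tau)+2\omega(\varrho)$.

It remains to bound the number of moves uniformly. The pairs $(z,\int_Ip)$ that can occur form a bounded set. Select finitely many solution segments whose pairs form a $\tau^2$-net of this set. For any other segment, jump to the starting point of a nearest selected segment, run its chain, and jump back. All estimates change by $O(\tau^2)$. Q.E.D.

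**Theorem 3.** *Let $G$ be tame, or compact and convex, and assume (A1) and (A2). For every solution $x(\cdot)$ of (4) on $[0,\infty)$ there is a deterministic sequence $\{v_n\}$ such that, with $\theta_0=x(0)$, all projections in (1) are unique, (A4′) holds, and*

$$|\theta_n-x(t_n)|\to0 .$$

**Proof.** An infinite chain of moves with inputs $u_i$ is realized by (1) with $v_i=u_i-a_ih(\theta_i)$. It therefore suffices to construct a suitable chain.

For all large $k$, choose strictly increasing indices $n_k$ such that

$$a_i\le\frac{k^{-2}}{J(1/k)+r+2}\qquad(i\ge n_k).$$

Up to the first of these indices, jump so that $\theta_n=x(t_n)$. Afterwards proceed in blocks. A block starting at $n\in[n_k,n_{k+1})$ has parameter $\tau=1/k$, and it ends at the first $n'$ with $t_{n'}-t_n\ge\tau$. Put $I=[t_n,t_{n'}]$ and $z=x(t_n)=\theta_n$. Then $\tau\le|I|\le2\tau$.

Let $U$ be as in the proof of Lemma 2. The average of $b$ over $I$ lies in $\overline{\rm co}\,h(G\cap U)$. By Carathéodory's theorem there are $z_0,\dots,z_r\in G\cap U$ and convex weights $\alpha_j$ with

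$$\Big|\,|I|\sum_j\alpha_jh(z_j)-\int_Ib\,\Big|\le\tau^2 .$$

In the block, first run the chain of Lemma 2. Then jump to $z_0,\dots,z_r$ in turn, resting at each point by moves with zero input. At the last step, jump to $x(t_{n'})$. The chain and these $r+2$ jumps take time at most $\tau^2$. The remaining steps can therefore be allotted so that the rest at $z_j$ lasts $\alpha_j|I|+O(\tau^2)$.

The $r+2$ jumps have length $O(\tau)$ and start within $O(\tau)$ of $z$. Hence, uniformly over $g\in\mathcal B$,

$$\sum_{i=n}^{n'-1}\langle g(\theta_i),v_i\rangle=\Big\langle g(z),\ \int_Ip+x(t_{n'})-x(t_n)-\int_Ib\Big\rangle+O(\tau^2)=O(\tau^2).$$

Also $\sum_{i=n}^{n'-1}|v_i|^2\le2\sum|u_i|^2+2M^2\sum a_i^2=O(\tau^2)$. Within the block, the partial sums of $\langle g(\theta_i),v_i\rangle$ and the distances $|\theta_i-x(t_i)|$ are bounded by $\eta(\tau)+O(\tau)$.

A window $D(n,T)$ consists of complete blocks, whose parameters sum to at most $T+1$, and at most two partial blocks. The parameters tend to zero as $n\to\infty$. Both (A4′) and the tracking statement follow. Q.E.D.

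In particular, the cone in Theorem 2 cannot be reduced at any point of any tame set. Given $p\in N^L(z)$, take $h\equiv p$. The constant path $z$ solves (4), so by Theorem 3 it is the limit path for some noise satisfying (A4′).

### 2.5 Examples

**Example 1: the inclusion (3) fails.** Let $G=[-1,1]\times[0,1]$, $v_n=0$, $a_n=1/(n+2)$ and $\theta_0=(0,0)$. Put $h(x,y)=(1,-1)$ for $y>0$ and $h(x,y)=(-1,\tfrac12)$ for $y\le0$. All hypotheses of [1, Theorem 2] hold.

For even $n$, the iterate passes from $(x,0)$ to $(x-a_n,a_n/2)$, and then to $(x-a_n+a_{n+1},0)$. Thus $\theta_n\to\theta^*=(\log2-1,0)$, and the only limit path is constant. But $H_{\hat\pi}(\theta^*)$ is the segment joining $(1,-1)$ to $(-1,\tfrac12)$, which does not contain 0.

The cause is that the projection also shortens steps that begin in the interior, and $\hat\pi$ does not record this. Inclusion (4) does hold, because $(0,-\tfrac14)\in H(\theta^*)\cap N^L(\theta^*)$.

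**Example 2: (A4) is insufficient in Theorem 2.** Let $G$ be the unit circle in the complex plane, $h=0$ and $a_n=1/(n+1)$. Put

$$v_{2k}=\delta_k(1+i)\theta_{2k},\qquad v_{2k+1}=-v_{2k},\qquad\delta_k=\tfrac1{10}(k+1)^{-1/4}.$$

Then (A4) holds. The first step of a pair rotates the iterate by $\alpha=\arctan(\delta_k/(1+\delta_k))$. The two steps together rotate it by

$$\arg\big(e^{i\alpha}-\delta_k(1+i)\big)=-\delta_k^2+O(\delta_k^3).$$

Since $\delta_k^2/a_{2k}\to\infty$, the paths $\theta^n$ wind ever faster, and no subsequence converges.

**Example 3: the Clarke cone is too small for independent noise.** Let

$$G=\{(x,y):|x|\le1,\ |y|\le\max(x,0)^2\},\qquad h\equiv(-1,0),\qquad\theta_0=(1,0).$$

Take $a_n=(n+n_0)^{-1}$ and $v_n=(0,\sigma_n\epsilon_n)$, where $\sigma_n=(n+n_0)^{-3/5}$ and the $\epsilon_n$ are independent fair signs. Ties in the projection are broken by a fixed Borel rule. Proposition 1(a) gives (A4′).

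Put $s_n=\sqrt{\sigma_n}/4$, and choose $n_0$ so large that $a_n\le\frac38s_n\sigma_n$ for all $n$. Writing $\theta_n=(x_n,y_n)$, we claim that $x_n\ge s_n$ for all $n$.

Assume this for $n$. Let $(u,w)$ be the point to be projected, so that $u=x_n-a_n\ge s_n/2$. We have $x_{n+1}\ge u$, because a point $(x,y)\in G$ with $x<u$ is farther from $(u,w)$ than the point $(u,y)\in G$. This settles the case $x_n\ge2s_n$.

If $x_n<2s_n$, then $|y_n|\le\sigma_n/4$ and $|w|\ge3\sigma_n/4$. If moreover $x_{n+1}^2\ge|w|/2$, then $x_{n+1}\ge s_n$. Otherwise $x_{n+1}$ is an interior local minimizer of $(x-u)^2+(|w|-x^2)^2$, so

$$x_{n+1}-u=2x_{n+1}\big(|w|-x_{n+1}^2\big)\ge u|w|\ge\tfrac38s_n\sigma_n\ge a_n .$$

In every case $x_{n+1}\ge s_n\ge s_{n+1}$, which proves the claim.

Every limit path therefore stays in $\{x\ge0\}$ for all real times. Where $x>0$, the boundary is Lipschitz, and the velocity in (4) is the projection of $(-1,0)$ onto the tangent cone. Its first component is at most $-1/5$. Following the path backward in time shows that $x>0$ is impossible. Hence $\theta_n\to0$ a.s.

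However, $N^C(0)$ is the vertical axis, so the constant path 0 does not solve $\dot\theta\in h-N^C(\theta)$.

## 3 Conclusions

Under (A1), (A2) and (A4′), the DI method applies to the projected RM algorithm on every compact tame set, and the limit inclusion is (4). Every solution of (4) is tracked for some admissible deterministic noise, so its reflection cone is the smallest one valid for this noise class. The original Kushner–Clark condition suffices when the set is convex, or when the noise is independent and symmetric.

A particular noise law may select only some solutions of (4). For example, the smaller Clarke inclusion holds in the setting of [10], where the noise is of the order of $a_n$. We have not treated nonconvex sets outside polynomially bounded structures, where Lipschitz stratifications need not exist.
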